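\documentclass{llncs}
\usepackage{amsmath,amssymb,latexsym}

\newcommand{\eplc}{\mathit{PS}^+}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\pf}{\noindent Proof: }
\newcommand{\epf}{\hfill$\Box$\medskip}

\title{Order-free programs for vertex cover need linearly many rounds of cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds for reasoning with cardinality constraints that do
not depend on the encoding, provided the encoding is {\em order-free},
that is, compares input vertices only for equality. For every order-free
program for vertex cover in the logic $\eplc$, there are $\varepsilon>0$
and negative instances with $n$ vertices whose ground theories, read as
integer programs, survive $\varepsilon n$ rounds of split cuts. A solver
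that branches on atoms and learns clauses needs $2^{\varepsilon n}$
clauses on these instances, even if it may use $\varepsilon n$ rounds of
cuts to justify each clause. Both bounds hold for all symmetric
mixed-integer formulations of polynomial size, and both are optimal up to
the value of $\varepsilon$. Proofs with more rounds of cuts are not
covered. Parity constructions, the usual source of bounds for symmetric
encodings, can be refuted by one cut. We replace them with constraints
over finite $p$-groups obtained from the stable homotopy groups of spheres.
\end{abstract}

\section{Introduction}

In answer-set programming, a fixed program describes a problem and a set
of facts describes an instance. The two are grounded and passed to a
solver. East and Truszczy\'nski \cite{et01} built such a system on the
logic $\eplc$, whose clauses may contain cardinality constraints. They
argued that the solver should handle these constraints directly, and they
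suggested parity constraints as a further extension. They also noted an
obstacle to judging such proposals: a solver that fails on one encoding of
a problem may succeed on another. Their main example was vertex cover.

A lower bound that avoids this obstacle has to cover all encodings at
once. Some restriction is needed. A program with access to an order on the
vertices can run any polynomial-time algorithm by propagation, so a
superpolynomial bound for all such programs would imply P$\,\neq\,$NP. We
assume that the program treats the vertices symmetrically.

Bounds of this kind are known for other forms of reasoning. Yannakakis
\cite{yan91} proved them for symmetric linear programs, and Atserias, Dawar
and Ochremiak \cite{ado21} characterized the power of such programs.
Gr\"adel, Grohe, Pago and Pakusa \cite{ggpp19} treated resolution of
bounded width and the polynomial calculus of bounded degree. The hard
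instances in these papers express parity arguments, or their analogues
modulo a prime, as in the construction of Cai, F\"urer and Immerman
\cite{cfi92}. A solver that can add cardinality constraints and round the
result handles such arguments well. Once an unsolvable system of
congruences is written with integer quotient variables, a single cut
refutes it. Lower bounds on the number of rounds of cuts are known for
particular formulations \cite{cch89,bghmp06}, but this example shows that a
change of encoding can destroy them.

Our goal is to show that for vertex cover no order-free encoding escapes.
Every symmetric mixed-integer formulation of polynomial size needs
$\varepsilon n$ rounds of split cuts on some graphs with $n$ vertices. With
at most that many rounds available at each step, branching on 0--1
variables and clause learning need $2^{\varepsilon n}$ steps. The constant
$\varepsilon>0$ depends only on the exponent in the size bound. There is no
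limit on the number of cuts in a round or on their coefficients. The
results apply to the groundings of all order-free $\eplc$ programs, with or
without parity constraints. They do not bound the length of cutting-planes
proofs with arbitrarily many rounds.

The main step is to enforce an equation modulo $p$ in a way that integer
linear reasoning about small tuples of vertices cannot detect. The closest
earlier work concerns integer relaxations of graph isomorphism. Berkholz
and Grohe \cite{bg17} and Lichter and Pago \cite{lp24} defeated several
such relaxations by combining two primes. The example of \cite{lp24} is
solved by the cohomological method of \'O~Conghaile \cite{oc22}, which
fixes a few values before solving the equations. Gkantzounis \cite{gka26}
has since shown that this method does not capture graph isomorphism either.
We do not use these constructions. For cuts we need integral solutions that
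survive the fixing of linearly many values and are compatible with a family
of fractional solutions.

We obtain them from an element of order $p$ in the stable homotopy groups
of spheres. The idea is related to Podkorytov's work on homotopy invariants
that depend linearly on the values of a map at tuples of points
\cite{pod11}. Bartholdi and Mikhailov \cite{bm23} used such elements to
produce counterexamples on group rings. Our treatment of cuts follows the
pattern of the protection lemmas of \cite{cch89,bghmp06}. Our treatment of
clauses adapts the switching lemma of Segerlind, Buss and Impagliazzo
\cite{sbi04}.

Section \ref{defs} defines encodings and refutations, and Section
\ref{main} states the results. We construct the instances in Section
\ref{inst}, analyze cuts in Section \ref{cuts}, and add clause learning in
Section \ref{learn}. The topological construction is in the appendix.

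\section{Encodings and refutations}
\label{defs}

A $\eplc$ program is a finite set of function-free clauses, apart from
predefined arithmetic. The clauses may contain {\em c-atoms}, which give
lower and upper bounds on the number of true atoms in a list \cite{et01}.
An instance $(G,k)$ of vertex cover is given by data atoms that list the
vertices, the edges in both directions, the bound $k$ and the integers
$1,\ldots,n$. Data atoms not listed are false. A program {\em solves}
vertex cover if its grounding has a model exactly when $G$ has a vertex
cover of size at most $k$. For example, the following clauses from
\cite{et01} do so:
\[
\mathit{invc}(X)\Rightarrow \mathit{vtx}(X),\quad
\{\mathit{invc}(\_)\}k,\quad
\mathit{edge}(X,Y)\Rightarrow \mathit{invc}(X)\vee\mathit{invc}(Y).
\]

A program is {\em order-free} if the vertices are symbolic constants that
do not occur in it, and equality is the only predefined symbol that applies
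to them. Such a program may use arithmetic on integers and auxiliary
predicates of any arity. It may also guess an order on the vertices. Both
vertex-cover programs of \cite{et01} are order-free.

We read a ground theory as an integer program. Atoms become 0--1 variables,
and a clause says that the sum of its literals is at least 1. A bound
$\sum_{a\in L}a\geq m$ is represented by a 0--1 variable $z$ with
$mz\leq\sum_{a\in L}a\leq m-1+(|L|+1)z$. A c-atom gets a variable that is
defined by clauses from two such bounds. A parity constraint is represented
by $\sum_{a\in L}a=2y+z$, with $y$ an integer variable. If we keep the edge
atoms as variables, we obtain an object of the following kind.

A {\em symmetric formulation} for $(n,k)$ is a finite set $P$ of linear
inequalities. Its variables are $e_{uv}$, for distinct
$u,v\in\{1,\ldots,n\}$, and further variables $y_j$, some of which are
declared integer. Let $P(G)$ be the polyhedron obtained by substituting the
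adjacency matrix of $G$ for $e$. We require:
\begin{description}
\item[F1:] $P(G)$ contains a point with integer values of the integer
variables if and only if $G$ has a vertex cover of size at most $k$.
\item[F2:] The group $S_n$ acts on the variables $y_j$ and preserves their
types. Together with the natural action on the $e_{uv}$, this action maps
$P$ to itself.
\end{description}
The {\em size} of $P$ is the number of its variables and inequalities. An
order-free program that solves vertex cover yields symmetric formulations
of polynomial size.

Let $Q$ be a convex set. A {\em split} consists of an integer $b$ and a
vector $\lambda$ of integers that is zero on the non-integer variables. One
{\em round of cuts} replaces $Q$ by the intersection, over all splits, of
the sets
\[
\mathrm{conv}\{y\in Q\colon \lambda y\leq b \mbox{ or } \lambda y\geq b+1\}.
\]
This is the split closure \cite{cks90}. It satisfies all
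Chv\'atal--Gomory cuts for $Q$. We write $Q^{(r)}$ for the result of $r$
rounds.

An {\em $r$-refutation} of $P(G)$ is a sequence of clauses
$C_1,\ldots,C_t$ over the 0--1 variables such that:
\begin{description}
\item[R1:] $C_t$ is empty.
\item[R2:] $Q_i^{(r)}=\emptyset$ for every $i$, where $Q_i$ is obtained from
$P(G)$ by adding the inequalities of $C_1,\ldots,C_{i-1}$ and setting all
literals of $C_i$ to 0.
\end{description}
Resolution steps need no cuts. The clauses that explain propagation by a
c-atom need a constant number of rounds. A system of linear equations with
no integer solution is refuted in one round, which covers Gaussian
elimination for every modulus. A branch-and-cut tree that branches on 0--1
variables and nests cuts to depth at most $r$ gives an $r$-refutation with
one clause per node.

\section{Limits of order-free encodings}
\label{main}

The following theorem is our main result.

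\begin{theorem}
\label{thm-main}
For every positive integer $c$ there is $\varepsilon>0$ with the following
property. For all large $n$ there are an integer $k_n$ and a graph $G_n$
with $n$ vertices and no vertex cover of size $k_n$ such that, for every
symmetric formulation $P$ for $(n,k_n)$ of size at most $n^c$ and every
$r\leq\varepsilon n$,
\begin{enumerate}
\item $P(G_n)^{(r)}\neq\emptyset$, and
\item every $r$-refutation of $P(G_n)$ has more than $2^{\varepsilon n}$
clauses.
\end{enumerate}
\end{theorem}

\begin{corollary}
Both conclusions hold for the groundings of every order-free $\eplc$
program that solves vertex cover, also if parity constraints are allowed.
The constant $\varepsilon$ and the graphs depend on the program.
\end{corollary}

The program displayed in Section \ref{defs} has $n+O(1)$ ground variables.
Splitting on each of them in turn shows that $O(n)$ rounds, or $2^{O(n)}$
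clauses, are enough. Thus, only the value of $\varepsilon$ can be improved.

The proof rests on a gadget of constant size. Let $p$ be a prime and let
$R=\Z_{(p)}$ be the ring of rationals with denominators prime to $p$. A
{\em measure} on a finite set is a function from that set to $R$. Its values
may be negative, and their sum is its {\em mass}. A family of measures on
sets of partial assignments is {\em compatible} if restricting assignments
to a smaller domain carries each measure to the measure for that domain.

\begin{theorem}
\label{gadget}
Let $\kappa,\ell$ be positive integers and let $p>\kappa$ be an odd prime.
There are finite $p$-groups $\Gamma_1,\ldots,\Gamma_h$ with $h\geq\ell$,
subgroups $\Delta_{ij}\leq\Gamma_i\times\Gamma_j$ for $i<j$, and
homomorphisms $u_e\colon\Gamma_e\to\Fp$ for $e\leq\ell$, with the properties
below. Call the first $\ell$ coordinates {\em ports}, and $u_e(g_e)$ the
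{\em value} of port $e$. Call a partial assignment $g$ {\em consistent} if
$(g_i,g_j)\in\Delta_{ij}$ for all $i<j$ in its domain.
\begin{description}
\item[G1:] The port values of every consistent total assignment sum to $0$.
\item[G2:] Let $a\in\Fp^\ell$ have sum $0$. Every consistent assignment to
at most $\kappa$ coordinates whose port values agree with $a$ extends to a
consistent total assignment with port values $a$.
\item[G3:] Let $a\in\Fp^\ell$ have sum $1$. There is a compatible family of
measures $\nu_S$ of mass $1$, for the sets $S$ of at most $\kappa$
coordinates, such that $\nu_S$ is supported on consistent assignments to $S$
whose port values agree with $a$.
\end{description}
\end{theorem}

We prove Theorem \ref{gadget} in the appendix. For $\kappa\geq 2$ the
groups cannot all be abelian. Otherwise the means of the measures in (G3)
would form a consistent total assignment that violates (G1).

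\section{The hard instances}
\label{inst}

Fix $c$, and put $d=c+1$, $\kappa=2d$ and $\ell=3(\kappa+1)$. Fix a prime
$p>\kappa$ and a gadget as in Theorem \ref{gadget}. Let $K$ be the group of
its consistent total assignments, and let $M=\max_i|\Gamma_i|^d$, which is a
power of $p$. From now on, constants depend only on $c$, and $n$ is large.

Let $q$ be the largest even number with $q\sum_i|\Gamma_i|\leq n$, and let
$H$ be a cubic expander on $q$ nodes \cite{bol88}. For a constant
$0<\delta<1$ and $w=\delta q$, deleting any set $W$ of at most $w$ nodes
leaves a component with more than $q/2$ nodes. We call it the {\em large}
component of $H-W$.

Place a copy of the gadget at each node. Replace each edge by $\kappa+1$
{\em wires}, each joining a port at one end to a port at the other, so that
every port is used once. For $b\in\Fp$, the system $\cS_b$ consists of the
constraints $\Delta_{ij}$ in all gadgets and one equation for each wire. The
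equation says that the two port values sum to $0$, except that on one
special wire they sum to $b$. The system $\cS_0$ has the trivial solution.
By (G1), $\cS_b$ has no solution for $b\neq0$.

We turn $\cS_b$ into a graph $G(b)$ as in \cite{fglss96}. Its vertices are
the pairs $(i,\gamma)$, where $i$ is one of the $qh$ coordinates and
$\gamma\in\Gamma_i$. Two vertices are adjacent if they give different values
to one coordinate or together violate a constraint. We add isolated vertices
to bring the total to $n$. With $k_n=q\sum_i|\Gamma_i|-qh$, the graph $G(b)$
has a vertex cover of size $k_n$ if and only if $b=0$. We set $G_n=G(-1)$.

A total assignment $g$ defines a permutation
$\pi_g\colon(i,\gamma)\mapsto(i,g_i\gamma)$ that fixes the added vertices.
These permutations form a group of odd order, so they are all even. From now
on, {\em consistent} refers to all constraints of $\cS_1$. If $g$ is
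consistent on the coordinates of vertices $u$ and $v$, then
\begin{equation}
\label{iso}
uv\in E(G_n)\quad\mbox{if and only if}\quad \pi_g(u)\pi_g(v)\in E(G(0)).
\end{equation}

For a wire $\omega$, let $L_\omega$ be the set of total assignments that
satisfy all constraints of $\cS_1$ except the equation of $\omega$. Suppose
that $\omega$ and $\omega'$ meet the same gadget. By (G2), multiplying that
gadget by a suitable element of $K$ maps $L_\omega$ onto $L_{\omega'}$. For
the special wire, (G1) shows that $L_\omega$ is the solution group of
$\cS_0$. Hence every $L_\omega$ is a coset of this group.

Let $|W|\leq w$, and let $\omega$ lie in the large component of $H-W$. The
restriction of $L_\omega$ to the gadgets in $W$ does not depend on $\omega$,
since $\omega$ can be moved along a path in that component. We give this
restriction the uniform distribution. Large components are nested, so these
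distributions are marginals of one another. All probabilities and
expectations below refer to them. A partial assignment is {\em valid} if it
has positive probability.

A {\em state} is a valid assignment to all coordinates of at most $3w/4$
gadgets. Its {\em size} $|\rho|$ is the number of these gadgets. We write
$E_\rho$ for expectation conditioned on $\rho$. Given $\rho$, the valid
assignments to a set $S$ of coordinates are equally likely and form a coset
of a $p$-group. We will use two consequences. First, if $|S|\leq d$, then
their number divides $M$. Second, conditional expectation on a subset of $S$
is averaging over a normal subgroup, so any two such operators commute.

\begin{lemma}
\label{local}
Let $\rho$ be a state and let $s$ assign at most $\kappa$ coordinates outside
the domain of $\rho$. Then $\rho\cup s$ is valid if and only if it is
consistent.
\end{lemma}
\pf Valid assignments are consistent. Conversely, let $\rho\cup s$ be
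consistent, and let $W$ and $W'$ be the sets of gadgets met by $\rho$ and by
$\rho\cup s$. Choose $\omega$ in the large component of $H-W'$ and
$z\in L_\omega$ extending $\rho$.

We modify the port values of $z$. On wires that meet $W$ they already agree
with $s$. On every other wire met by $s$, we use the values dictated by $s$
and the wire equation. Among any $\kappa+1$ parallel wires, one is not met by
$s$. We adjust its two values, keeping their sum, to restore the total at
each end of the edge. Each gadget outside $W$ now has port values that sum to
$0$ and agree with $s$. Applying (G2) to these gadgets gives an element of
$L_\omega$ that extends $\rho\cup s$. \epf

A {\em $d$-sum} is a sum of real functions of $g$, each depending on at most
$d$ coordinates. It is {\em integral} if the summands take integer values. We
apply $E_\rho$ to a $d$-sum term by term. The result depends only on the sum
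as a function of $g$. Indeed, consider the indicators of those assignments to
at most $d$ coordinates that avoid the identity elements. They form a basis
of the $d$-sums, and those with domain inside $S$ span the functions of $S$.

Now fix a formulation $P$ as in Theorem \ref{thm-main}. We use the following
fact \cite{yan91}: for fixed $d$ and large $n$, a subgroup of $S_n$ of index
less than $\binom nd$ contains all even permutations that fix some set of at
most $d$ points pointwise. It applies to the stabilizer of each variable and
of each inequality of $P$. Thus, the image of a variable or an inequality
under $\pi_g$ depends on at most $d$ coordinates of $g$.

By (F1), there is a mixed-integer solution of $P$ in which $e$ is the
adjacency matrix of $G(0)$. For a variable $y$ of $P$, let $y(g)$ be the
value of $\pi_g(y)$ in this solution. For a state $\rho$, define a point
$x^\rho$ by $x^\rho_y=E_\rho\,y(g)$.

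\begin{lemma}
\label{points}
For every state $\rho$, the point $x^\rho$ lies in $P(G_n)$.
\end{lemma}
\pf The slack of an inequality $I$ at the point $(y(g))_y$ is the slack of
$\pi_g(I)$ at the fixed solution. It is a nonnegative function of at most $d$
coordinates, so its expectation is nonnegative. By (\ref{iso}), the edge
variables of $x^\rho$ form the adjacency matrix of $G_n$. \epf

Every linear function of $x^\rho$ has the form $E_\rho f$ for a $d$-sum $f$.
For the vector $\lambda$ of a split, $f$ is integral.

\section{Computing with cuts}
\label{cuts}

A {\em $t$-extension} of a state $\rho$ is a state that extends $\rho$ by at
most $t$ gadgets. In this section, $|\rho|\leq w/2+O(1)$ and $t=O(1)$, so all
expectations are defined. The next lemma is the only place where we use (G3).

\begin{lemma}
\label{const}
Let $f$ be an integral $d$-sum. If $E_\sigma f=\gamma$ for all $d$-extensions
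$\sigma$ of $\rho$, then $\gamma$ is an integer.
\end{lemma}
\pf Let $\rho$ assign the gadgets in $W$. Choose a wire $\omega$ in the large
component of $H-W$, an end $v$ of $\omega$, and $z\in L_\omega$ extending
$\rho$. The wire equations at $v$, together with the values of $z$ outside
$v$, prescribe port values $a$ at $v$. Adding all wire equations and using
(G1) in the other gadgets shows that $a$ has sum $1$.

For each set $S$ of at most $\kappa=2d$ coordinates, define a measure $\nu_S$
by using (G3) inside $v$ and the point mass at $z$ outside $v$. These
measures are compatible. By Lemma \ref{local}, they are supported on
assignments that are valid together with $\rho$. Write $\nu(f)$ for the
termwise expectation of $f$ under them. Then $\nu(f)\in R$, while
$\gamma=E_\rho f\in\frac1M\Z$. Since $R\cap\frac1M\Z=\Z$, it suffices to show
that $\nu(f)=\gamma$.

Write $f-\gamma=f_1+\cdots+f_t$, where $f_i$ depends on a set $S_i$ of at most
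$d$ coordinates. By the hypothesis,
\begin{equation}
\label{zero}
\textstyle\sum_i E_\rho[f_i\mid S]=0\quad\mbox{for every set $S$ of at most
$d$ coordinates.}
\end{equation}
We show by induction on $t$ that (\ref{zero}) implies $\sum_i\nu(f_i)=0$.
This is clear for $t=0$. For $i<t$, put $h_i=E_\rho[f_i\mid S_t]$. By
(\ref{zero}), $f_t=-\sum_{i<t}h_i$ on valid assignments. Conditional
expectations on $S_i$ and on $S_t$ commute. Hence $h_i$ agrees, on valid
assignments to $S_i\cup S_t$, with a function $h_i'$ of $S_i$. Replacing the
list $f_1,\ldots,f_t$ by the functions $f_i-h_i'$, $i<t$, therefore preserves
(\ref{zero}). It also preserves $\sum_i\nu(f_i)$, because
$|S_i\cup S_t|\leq\kappa$. This completes the induction. \epf

\begin{lemma}
\label{split}
There is a constant $C$ such that, for every split $(\lambda,b)$ and every
state $\rho$ with $|\rho|\leq w/2$, the point $x^\rho$ is a convex combination
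of points $x^\sigma$, where $\sigma$ is a $C$-extension of $\rho$ and
$\lambda x^\sigma\notin(b,b+1)$.
\end{lemma}
\pf Call a state $\sigma$ {\em good} if $\lambda x^\sigma\notin(b,b+1)$. If
$\sigma$ is not good, then by Lemma \ref{const} some $d$-extension changes
$\lambda x^\sigma$. By averaging, some $d$-extension increases it, and the
increase is at least $1/M$. Thus, every state considered here has a good
$C_0$-extension, where $C_0=dM$.

By the separation theorem, it is enough to prove the following: for every
$d$-sum $\varphi$ with $E_\rho\varphi=0$, some good $C$-extension $\sigma$ of
$\rho$ has $E_\sigma\varphi\geq0$. Let $V(t)\geq 0$ be the maximum of
$E_\sigma\varphi$ over the $t$-extensions of $\rho$. We claim that
\begin{equation}
\label{growth}
V(t)\leq (ht+1)^dM^2\,V(d).
\end{equation}

Fix at most $t$ new gadgets, and consider $F(\sigma)=E_\sigma\varphi$ as a
function on the extensions of $\rho$ to these gadgets. By Lemma \ref{local},
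a summand of $\varphi$ contributes a function of at most $d$ new coordinates.
These are its own new coordinates, and the new ports that are wired to its
unassigned coordinates. List the sets of at most $d$ new coordinates, and let
$\Pi_1,\Pi_2,\ldots$ be the conditional expectations on them. They are
commuting orthogonal projections, and there are at most $(ht+1)^d$ of them.
We have $\prod_i(1-\Pi_i)F=0$, so
\[
\textstyle F=\sum_i\Pi_i\prod_{j<i}(1-\Pi_j)F .
\]
The function $\Pi_iF$ has mean $0$, is at most $V(d)$, and is determined by
one of at most $M$ equally likely assignments. Hence $|\Pi_iF|\leq MV(d)$. The
$i$th summand above is determined by the same assignment, and its $L^2$ norm
is at most that of $\Pi_iF$. Its absolute value is therefore at most
$M^2V(d)$. This proves (\ref{growth}).

Put $\eta=|K|^{-C_0}$. The bound (\ref{growth}) is polynomial in $t$. So among
$d,d+C_0,d+2C_0,\ldots$ there is $t$, bounded by a constant, with
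$V(t+C_0)\leq(1+\eta)V(t)$. Let $\tau$ attain $V(t)$, and let $\sigma$ be a
good $C_0$-extension of $\tau$. The probability $\pi$ of $\sigma$ given $\tau$
is at least $\eta$, and
\[
V(t)=E_\tau\varphi\leq\pi E_\sigma\varphi+(1-\pi)(1+\eta)V(t)
\leq\pi E_\sigma\varphi+V(t).
\]
Thus $E_\sigma\varphi\geq0$, as required. \epf

\begin{corollary}
\label{survive}
Let $\sigma$ be a state with $|\sigma|\leq3w/8$. Suppose that a convex set $Q$
contains $x^\rho$ for all states $\rho\supseteq\sigma$ with $|\rho|\leq w/2$.
Then $x^\sigma\in Q^{(r)}$ for all $r\leq w/(8C)$.
\end{corollary}
\pf By Lemma \ref{split} and induction on $r$, the set $Q^{(r)}$ contains
$x^\rho$ for all $\rho\supseteq\sigma$ with $|\rho|\leq w/2-rC$. \epf

Together with Lemma \ref{points}, this proves the first part of Theorem
\ref{thm-main}.

\section{Adding clause learning}
\label{learn}

A {\em $j$-DNF} is a set of {\em terms}, each of which is a consistent
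assignment to at most $j$ coordinates. A partial assignment {\em settles} a
DNF if it extends some term or contradicts every term. We consider decision
trees that query whole gadgets, with one branch for each element of $K$. Let
$D(F,\rho)$ be the least depth of a tree that queries gadgets not assigned by
$\rho$, and in which every leaf, together with $\rho$, settles $F$.

Choose $W$ by including each node independently with probability
$\theta=\delta/8$. With probability at least $1/2$ we have $|W|\leq w/4$. In
that case, let $\rho_0$ be a uniformly random state on $W$.

\begin{lemma}
\label{switch}
For each $j\leq d$ there is a constant $a_j>0$ such that, for every $j$-DNF $F$
and every real $s>0$,
\[
\Pr[\,|W|\leq w/4 \mbox{ and } D(F,\rho_0)>s\,]\leq2^{-a_js}.
\]
\end{lemma}
\pf We use induction on $j$. If $F$ is empty or contains the empty term, the
depth is $0$. This covers $j=0$. Otherwise, choose a maximal family of terms
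whose sets of gadgets are pairwise disjoint and nonadjacent in $H$. Let
$\zeta>0$ be a small constant.

Suppose that the family has at least $\zeta s$ members. Independently, each
member has all its gadgets in $W$ with probability at least $\theta^d$. Given
$W$, reveal $\rho_0$ on the gadgets of these members, one member at a time. By
Lemma \ref{local}, each is satisfied with conditional probability at least
$1/M$. The probability in the statement is then at most
$(1-\theta^d/M)^{\zeta s}$.

Suppose now that the family is smaller. Its gadgets and their neighbors form a
set $T$, with $|T|\leq4d\zeta s$, that meets every term of $F$. For
$\tau\in K^T$, form a $(j-1)$-DNF $F_\tau$ by deleting the terms that $\tau$
contradicts and removing the coordinates in $T$ from the rest. Querying $T$
first shows that $D(F,\rho_0)\leq|T|+\max_\tau D(F_\tau,\rho_0)$. For small
$\zeta$ we have $|T|\leq s/2$, and the probability in the statement is at most
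$|K|^{4d\zeta s}2^{-a_{j-1}s/2}\leq2^{-a_{j-1}s/4}$. \epf

\noindent Proof of Theorem \ref{thm-main}:
Since $w=\Omega(n)$, we can choose $\varepsilon$ so that
$\varepsilon n\leq w/(8C)$ and $2^{\varepsilon n-a_dw/8}<1/2$ for all large
$n$. It remains to prove the second part. Suppose that $C_1,\ldots,C_t$ is an
$r$-refutation with $r\leq\varepsilon n$ and $t\leq2^{\varepsilon n}$.

Through the functions $y(g)$, each literal is a 0--1 function of at most $d$
coordinates. Let $F_i$ consist of the consistent assignments to the coordinates
of a literal of $C_i$ that make this literal equal to $1$. By Lemma
\ref{switch}, there is a state $\rho_0$ with $|\rho_0|\leq w/4$ and
$D(F_i,\rho_0)\leq w/8$ for all $i$. Fix trees of this depth, and call a leaf
{\em valid} if its union with $\rho_0$ is a state.

We show by induction on $i$ that every valid leaf of the $i$th tree, together
with $\rho_0$, extends a term of $F_i$. Let $j<i$, and let
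$\rho\supseteq\rho_0$ be a state with $|\rho|\leq w/2$. Run the $j$th tree,
sampling the answers conditioned on $\rho$. This expresses $x^\rho$ as a convex
combination of points at which some literal of $C_j$ equals $1$ and the others
are nonnegative. Thus, $x^\rho$ satisfies the inequality of $C_j$.

Suppose that a valid leaf of the $i$th tree gives a state $\sigma$ that
contradicts all terms of $F_i$. Then $|\sigma|\leq3w/8$, and all literals of
$C_i$ vanish at $x^\rho$ for every state $\rho\supseteq\sigma$. So $Q_i$
satisfies the hypothesis of Corollary \ref{survive}, and
$Q_i^{(r)}\neq\emptyset$. This contradicts (R2) and completes the induction.

Every tree has a valid leaf, but $F_t$ has no terms. Hence the refutation does
not exist. \epf

\section{Conclusions}

Direct reasoning with cardinality and parity constraints defeats the standard
hard instances for symmetric encodings. We showed that it still leaves an
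exponential lower bound for vertex cover, for every order-free program, as long
as the solver branches on atoms, learns clauses, and nests cuts to depth at most
$\varepsilon n$.

The result has three limitations. It does not cover solvers that learn general
inequalities through longer chains of cuts. A large number of rounds need not
mean an exponentially long proof, as the cutting-planes refutations of linear
systems show \cite{fgi21}. It does not cover transformations that introduce an
order after grounding, such as symmetry breaking or the compilation of c-atoms
into sequential counters. Finally, our constant $\varepsilon$ is extremely small.

The main open question is whether every order-free program for vertex cover
needs cutting-planes refutations of superpolynomial length, with no bound on
the number of rounds.

\section*{Appendix}

We prove Theorem \ref{gadget}. An essential map between spheres does not extend
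to a ball. We show that, if it lowers the dimension, then after suspension it
does extend in the sense of measures on small sets of faces. We then pass from
spheres to finite groups. We use elementary obstruction theory and simplicial
groups (see \cite{cur71}), and two classical results.

\begin{description}
\item[T1:] For an odd prime $p$ and all large $m$, the group
$\pi_{m+2p-3}(S^m)$ has an element that has order $p$, as do all its
suspensions. This is Serre's theorem \cite{ser51} combined with Freudenthal's
suspension theorem.
\item[T2:] Let $m\geq2$ and $S^m=\Delta^m/\partial\Delta^m$, and suppose that the
suspension of $\alpha\in\pi_N(S^m)$ has order $p$. Then there are a simplicial
group $\cG$ and a map $S^m\to\cG$ that sends $\alpha$ to an element of order
$p$, where $\cG$ is a finite $p$-group in each degree and is trivial in degrees
below $m$.
\end{description}
In (T2), $\cG$ is the quotient of Milnor's free simplicial group
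$F[S^m]\simeq\Omega S^{m+1}$ by a sufficiently deep term of its lower
$p$-central series. These quotients converge to the $p$-completion; see
\cite{rec66} and \cite[IV.4 and VI.5]{bk72}.

Our complexes are finite and have linearly ordered vertices. For a face
$\sigma$, the set $S^m(\sigma)$ of maps $\sigma\to S^m$ consists of a base point
$*$ and the monotone surjections $\sigma\to\{0,\ldots,m\}$. A restriction that is
no longer surjective becomes $*$. A map from a complex to $S^m$ is a family of
such elements that agree under restriction.

A surjection $\phi$ defines an $m$-cocycle $\phi^\sharp$, equal to $1$ on the
$m$-faces that $\phi$ maps bijectively and to $0$ on the others. These cocycles
form a basis of the module $Z^m(\sigma)$ of cocycles over $R$. Indeed, a cocycle
is freely determined by its values on the $m$-faces containing the first vertex,
and in these coordinates the cocycles $\phi^\sharp$ form a unitriangular matrix.
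We identify a measure $\mu$ of mass $0$ on $S^m(\sigma)$ with the cocycle
$\sum_{\phi\neq*}\mu(\phi)\phi^\sharp$. This identification commutes with
restriction.

Let $X$ be a piecewise linear ball whose boundary $A$ has dimension greater than
$m$, and let $f\colon A\to S^m$. A {\em $j$-filling} of $(X,A,f)$ is a compatible
family of measures $\nu_U$ of mass $1$, one for each subcomplex $U$ covered by at
most $j$ faces. The measure $\nu_U$ is defined on the maps $U\to S^m$ that agree
with $f$ on $U\cap A$.

A {\em weak $j$-filling} is a family of measures $\mu_{\sigma_1\ldots\sigma_i}$
of mass $1$ on the products $S^m(\sigma_1)\times\cdots\times S^m(\sigma_i)$, for
all tuples of $i\leq j$ faces. The family must be compatible with permuting the
entries, dropping an entry, and passing to subfaces. It must also satisfy:
\begin{description}
\item[W1:] If $\sigma_1=\sigma_2$, the measure is supported on tuples with
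$\phi_1=\phi_2$.
\item[W2:] If $\sigma_1\in A$, the measure is supported on tuples with
$\phi_1=f|\sigma_1$.
\end{description}
A weak $1$-filling always exists. Since $H^m(A;R)=0$, the cocycle $f^\sharp$
extends to a cocycle on $X$. Adding the point mass at $*$ to its restrictions
gives the required measures.

\begin{lemma}
\label{subdiv}
Suppose that $(X,A,f)$ has a weak $j$-filling. Then for every sufficiently fine
subdivision $(X',A')$, suitably ordered, there is $f'$ homotopic to $f$ such that
$(X',A',f')$ has a $j$-filling.
\end{lemma}
\pf Send each vertex $v$ of $X'$ to a vertex $\chi(v)$ of $X$ whose barycentric
coordinate at $v$ is largest. This coordinate is at least $1/(\dim X+1)$. Order
$X'$ so that $\chi$ is monotone. Let $B$ be a connected union of at most $2j$
faces of $X'$. If the subdivision is fine, the coordinate of each $\chi(v)$,
$v\in B$, is positive throughout $B$. Hence $\chi(B)$ spans a face of $X$, and
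this face lies in $A$ if $B$ meets $A'$. In particular, $\chi$ is a simplicial
approximation of the identity. Put $f'=f\circ\chi$.

Let $U$ be covered by at most $j$ faces, and let $B_1,\ldots,B_i$ be the
components of their union. Take the measure $\mu$ for the faces spanned by
$\chi(B_1),\ldots,\chi(B_i)$, compose with $\chi$, and restrict to $U$. As the
components are disjoint, this gives a measure $\nu_U$ on maps $U\to S^m$. By
(W2), these maps agree with $f'$ on $U\cap A'$.

Given two covers of $U$, consider those components of their combined union that
meet $U$. There are at most $j$ of them, and each has at most $2j$ faces. By (W1)
and compatibility, both covers give the measure obtained from these components.
Thus, $\nu_U$ does not depend on the cover, and the family is compatible. \epf

The next lemma raises the level of a filling. Its only division is by $j!$, which
is why the prime has to be large.

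\begin{lemma}
\label{susp}
Let $2\leq j<p$, and suppose that $(X,A,f)$ has a $(j-1)$-filling. Then some
$(\hat X,\hat A,\hat f)$ has a weak $j$-filling, where
$\hat f\colon\hat A\to S^{m+j}$ represents the $j$-fold suspension of $f$, up to
sign.
\end{lemma}
\pf Let $\hat X$ and $\hat A$ be the joins of $X$ and $A$ with $j$ two-point
complexes $\{v_a,v'_a\}$, $1\leq a\leq j$. The new vertices follow the old ones,
in order of $a$. A face of $\hat X$ has the form $\sigma\cup J$, where $J$
consists of new vertices. Put $J_0=\{v_1,\ldots,v_j\}$.

Define $\Sigma\colon S^m(\sigma)\to S^{m+j}(\sigma\cup J)$ as follows. If $J=J_0$
and $\phi\neq*$, extend $\phi$ by $v_a\mapsto m+a$. Otherwise put $\Sigma\phi=*$.
Set $\hat f=\Sigma f$. For a cochain $y$ on $X$, write $y\cdot J$ for the cochain
with value $y(\tau)$ on each $\tau\cup J$ and $0$ elsewhere. On cocycles we then
have $\Sigma y=y\cdot J_0$.

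{\em The conditions to be met.}
Call a $j$-tuple of faces of $X$ {\em close} if two of its entries lie in a
common face. The given filling induces measures $\mu$ for all tuples of length
less than $j$ and for all close $j$-tuples. On tuples of fewer than $j$ faces of
$\hat X$, we use their images under $\Sigma$.

The {\em centered part} of a measure on a product is obtained by applying
$\xi\mapsto\xi-\mathrm{mass}(\xi)\mu_\sigma$ in each factor $S^m(\sigma)$. It is
a tensor of cocycles. Given compatible proper marginals, measures with these
marginals correspond bijectively to their centered parts. For a close tuple
$\bar\sigma$, let $t_{\bar\sigma}$ be the centered part of $\mu_{\bar\sigma}$. It
vanishes if an entry of $\bar\sigma$ lies in $A$.

It therefore suffices to find a symmetric tensor
$\hat T\in Z^{m+j}(\hat X,\hat A)^{\otimes j}$ such that
\begin{equation}
\label{diag}
\begin{array}{c}
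\hat T \mbox{ restricts to } \Sigma^{\otimes j}t_{\bar\sigma}
\mbox{ on every tuple } (\sigma_1\cup J_1,\ldots,\sigma_j\cup J_j)\\
\mbox{with two equal entries.}
\end{array}
\end{equation}
We use the restrictions of $\hat T$ as the centered parts for $j$-tuples. Then
(\ref{diag}) gives (W1), and vanishing on $\hat A$ gives (W2).

{\em Construction of $\hat T$.}
Let $Y$ be the module of $m$-cochains on $X$ that vanish on $A$, and let
$Z\subseteq Y$ be the cocycles. The tensors $t_{\bar\sigma}$ define a function on
close tuples of $m$-faces. Extend it by zero to $T\in Y^{\otimes j}$. Then $T$
restricts to $t_{\bar\sigma}$ on every close tuple. If two factors are restricted
to the same face $\sigma$, the tuple is close whatever the other entries are.
Hence this restriction of $T$ lies in
\begin{equation}
\label{closed}
Z^m(\sigma)\otimes Z^m(\sigma)\otimes Z^{\otimes(j-2)}.
\end{equation}
Here we use that $Z$ is a direct summand of $Y$, since $Y/Z$ is torsion-free over
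$R$. Fix a linear retraction $\varrho\colon Y\to Z$. For $1\leq a\leq j$, define
maps from $Y$ to $Z^{m+j}(\hat X,\hat A)$ by
\[
\Phi_a(y)=(-1)^{m+a}\,\delta\bigl(y\cdot(J_0\setminus\{v_a\})\bigr),\qquad
\Psi_a(y)=\Sigma\varrho(y)+\Phi_a(y-\varrho(y)),
\]
where $\delta$ is the coboundary. They have the following properties.
\begin{enumerate}
\item On a face $\sigma\cup J_0$, the cocycle $\Phi_a(y)$ depends only on
$y|\sigma$, and it equals $\Sigma(y|\sigma)$ if $y|\sigma$ is a cocycle. So
$\Psi_a(y)=\Phi_a(y)$ on this face, and the same holds for $\Psi_a$.
\item If $y\in Z$, then $\Psi_a(y)=\Sigma y$.
\item The cocycle $\Psi_a(y)$ vanishes on every face that omits some $v_b$ with
$b\neq a$.
\end{enumerate}

Consider $(\Psi_1\otimes\cdots\otimes\Psi_j)T$ on a tuple in which two entries
equal $\sigma\cup J$. If $J=J_0$, then (\ref{closed}) and the first two
properties give (\ref{diag}). If $J\neq J_0$, then $J$ omits some $v_b$, and one
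of the two entries has index different from $b$. By the third property the
restriction is zero, and so is $\Sigma^{\otimes j}t_{\bar\sigma}$. Thus
(\ref{diag}) holds in both cases.

Condition (\ref{diag}) is invariant under permutations of the factors, and $j!$
is a unit of $R$. Averaging over these permutations gives $\hat T$. \epf

\noindent Proof of Theorem \ref{gadget}:
Take $m>\kappa$ and an element as in (T1). Represent it by a map $f$ on a
triangulated sphere $A$, and let $X$ be the cone over $A$. Start from a weak
$1$-filling and apply Lemmas \ref{subdiv} and \ref{susp} alternately. After
renaming, we have a $\kappa$-filling $\nu$ of a triple $(X,A,f)$, where
$f\colon A\to S^m$, $m>\kappa$, and the suspension of $f$ has order $p$. Let
$N=\dim A$. We take the last subdivision so fine that $A$ is a full subcomplex,
and that $X$ has pairwise disjoint facets $\sigma_1,\ldots,\sigma_\ell$ disjoint
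from $A$.

Choose $\cG$ by (T2), and regard maps to $S^m$ as maps to $\cG$. The class
$\beta=[f]\in\pi_N(\cG)$ has order $p$. The maps from a finite complex to $\cG$
form a finite $p$-group, and multiplying maps of spheres adds their classes.
Since $\cG$ is a Kan complex, extension problems for these maps depend only on
homotopy classes.

Let $X^\circ$ be $X$ with the interiors of $\sigma_1,\ldots,\sigma_\ell$ removed.
It is homotopy equivalent to a wedge of the $\ell$ spheres $\partial\sigma_e$.
Thus, the classes $[g|\partial\sigma_e]$ of a map $g\colon X^\circ\to\cG$ can be
prescribed arbitrarily. With the boundary orientations,
\begin{equation}
\label{add}
\textstyle [g|A]=\sum_e[g|\partial\sigma_e].
\end{equation}

The coordinates of the gadget are the facets $\sigma_1,\ldots,\sigma_h$ of $X$.
Let $\Gamma_i$ be the group of maps $\sigma_i\cap X^\circ\to\cG$ that are trivial
on $\sigma_i\cap A$. For a port $e$, we keep only the maps whose class is a
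multiple of $\beta$, and define $u_e$ by $[g]=u_e(g)\beta$. Let $\Delta_{ij}$
consist of the pairs that agree on $\sigma_i\cap\sigma_j$. A consistent total
assignment is a map on $X^\circ$ that is trivial on $A$, so (\ref{add}) gives
(G1).

For the other two properties we use the following claim. Let $U$ be the union of
a set $S$ of at most $\kappa$ facets, let $s\colon(U\cap X^\circ)\cup A\to\cG$,
and let $a\in\Fp^\ell$. Suppose that $[s|A]=(\sum_e a_e)\beta$, and that
$[s|\partial\sigma_e]=a_e\beta$ for the ports in $S$. Then $s$ extends to
$X^\circ$ with class $a_e\beta$ on every $\partial\sigma_e$.

To prove the claim, divide $s$ by any map on $X^\circ$ with these classes. This
reduces it to the case $a=0$. Then $s$ extends to $U\cup A$ and is null-homotopic
on $A$. The obstructions to extending a null-homotopy from $A$ to $U\cup A$ lie
in the groups $H^i(U,U\cap A;\pi_i(\cG))$. For $i<m$ the coefficients vanish. For
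$i\geq m>\kappa$ the groups vanish by the nerve theorem, as $U$ and $U\cap A$ are
unions of at most $\kappa$ simplices. So $s$ is null-homotopic on $U\cup A$, and
it extends to $X$. The restriction of this extension to $X^\circ$ proves the
claim.

Property (G2) is the case of the claim in which $s$ is trivial on $A$. For (G3),
let $a$ have sum $1$. The claim with $S=\emptyset$ gives
$g\colon X^\circ\to\cG$ with $g|A=f$ and $[g|\partial\sigma_e]=a_e\beta$. Let $S$
and $U$ be as above, and let $\phi$ be in the support of $\nu_U$. Then $\phi$
agrees with $f$ on $U\cap A$. It has class $0$ on the boundary of each port in
$S$, because it is defined on the whole facet. Hence $g\phi^{-1}$, restricted to
$U\cap X^\circ$, is a consistent assignment to $S$ whose port values agree with
$a$. Let $\nu_S$ be the image of $\nu_U$ under $\phi\mapsto g\phi^{-1}$. These
measures have mass $1$ and are compatible, which proves (G3). \epf

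\end{document}
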